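# A short proof of the strong consistency of minimum description length segmentation for piecewise stationary time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Davis and Yau (2013) showed that the minimum description length (MDL) criterion estimates, almost surely, the number and locations of the breaks in a piecewise stationary time series, together with the model in each piece. This paper gives a short proof of their theorem. One quadratic inequality both locates the breaks and bounds the gain from overfitting, so no separate theory of convergence rates is needed. The proof uses $2+\delta$ moments of the log-likelihood and the score instead of $4+\delta$. Three regularity conditions on which the original argument relies are made explicit, and examples show that none of them can be deleted.

**AMS 2000 subject classifications:** Primary 62F10, 62M10.

**Keywords and phrases:** change-points, minimum description length, order selection, quasi-likelihood, strong consistency.

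## 1. Introduction

A non-stationary time series can often be described by cutting it into stationary pieces and fitting a parametric model to each. Davis, Lee and Rodriguez-Yam [5, 6] choose the cuts and the models together by minimizing a description length. Like the Schwarz criterion studied by Yao [18] for changes in a normal mean, this is a negative log-likelihood with a penalty of order $\log n$.

For autoregressions with a known number of breaks, strong consistency of the locations was obtained in [5]. Davis, Hancock and Yao [4] proved weak consistency when the number is unknown. The general almost sure result is Theorem 3 of Davis and Yau [7], and we know of no other proof of it. Related work gives weak consistency for other segmentation procedures [2, 13], strong consistency of model selection without breaks [10], and extensions to spatio-temporal and locally stationary data [19, 14].

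The proof in [7] has five stages. It establishes uniform consistency of the maximum likelihood estimator on subintervals, consistency of the break locations, a rate for the locations, and an iterated logarithm rate for the parameter estimates. Expansions about those estimates then exclude overfitting.

We replace most of this by one observation. Suppose that the fitted segmentation leaves $r=o(n)$ observations on the wrong side of the true breaks. Up to an error $o(\sqrt{n\log n})$, this costs a constant times $r$ in log-likelihood. Fitting the parameters recovers at most $O(r^2/n)+o(\log n)$. Hence $r=o(\sqrt{n\log n})$. The same bound now says that fitting gains only $o(\log n)$, which cannot pay for an extra break or an extra parameter.

Several ingredients are borrowed. The opening compactness argument and the merging of superfluous segments come from [5, 7]. The splitting of a parameter into identified and unidentified parts is that of Hannan [9] and Andrews and Cheng [1]. Obtaining a rate from the inequality that defines an estimator is standard [17]. No result of [7] is used in the proof.

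One qualification is necessary. The proof in [7] uses regularity that does not follow from its printed assumptions, and the theorem is false without it (Example 1). We prove the theorem with this regularity stated. Remark 1 identifies where each condition enters [7].

Section 2 gives the setting, Section 3 the consistency theorems and their proofs, and Section 4 some applications. The Appendix proves the required bounds on partial sums.

## 2. Setting and assumptions

Fix $0=\lambda_0^o<\dots<\lambda_{m_o+1}^o=1$, with all spacings greater than some $\epsilon>0$. Put $\tau_j=\lfloor n\lambda_j^o\rfloor$, $I_j=(\tau_{j-1},\tau_j]$ and $n_j=|I_j|$. Intervals of time are sets of integers. The observations are
$$Y_t=X_{t-\tau_{j-1},j},\qquad t\in I_j,$$
where each $\{X_{t,j}\}_{t\in\mathbb Z}$ is stationary and ergodic. We take $\epsilon<1/2$. Otherwise no break is allowed, and the proof below needs only the interval $(0,n]$.

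Let $\mathcal M$ be a finite class of models. Model $\xi$ has a compact parameter set $\Theta(\xi)\subset\mathbb R^{d(\xi)}$. The pairs $\psi=(\xi,\theta)$ form a compact space $\Psi$, and each specifies a conditional density $f_\psi$. As in [7, Remark 1], the data need not follow any of these densities, so quasi-likelihoods are included. The stationary and the observed log-likelihoods are
$$l_{t,j}(\psi)=\log f_\psi(X_{t,j}\mid X_{s,j},\,s<t),\qquad \ell_J(\psi)=\sum_{t\in J}\log f_\psi(Y_t\mid Y_{t-1},\dots,Y_1,0,0,\dots).$$
Primes denote derivatives in $\theta$.

A *candidate* is a partition of $(0,n]$ into consecutive intervals $J_1,\dots,J_{m+1}$, each longer than $\epsilon n$, with a parameter $\psi_k=(\xi_k,\theta_k)$ for each. Its description length is
$$\mathrm{MDL}=\log m+(m+1)\log n+\sum_{k=1}^{m+1}\Big(\sum_i\log\xi_{i,k}+\frac{d(\xi_k)}2\log|J_k|-\ell_{J_k}(\psi_k)\Big).$$
Here the $\xi_{i,k}$ are the integer orders that specify $\xi_k$, and $\log0$ is read as $0$. With $w(\psi)=1+d(\xi)/2$, we have uniformly over candidates
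$$\mathrm{MDL}=\log n\sum_k w(\psi_k)-\sum_k\ell_{J_k}(\psi_k)+O(1).\tag{2.1}$$
Let $(\hat m,\hat{\boldsymbol\lambda},\hat{\boldsymbol\psi})$ be any minimizer, where $\hat{\boldsymbol\lambda}$ lists the break times divided by $n$.

The assumptions are numbered as in [7]. Our Assumptions 1 and 4 are the cases called 1(2) and 4(0.5) there.

**Assumption 1.** The log-densities are twice continuously differentiable in $\theta$. For $J\subset I_j$, let $R_J=\ell_J-\sum_{t\in J}l_{t-\tau_{j-1},j}$. Almost surely, uniformly on $\Psi$ and over intervals $J\subset I_j$ with $|J|>\epsilon n_j$,
$$R_J=o(\sqrt n),\qquad R_J'=o(\sqrt n),\qquad R_J''=o(n).$$

**Assumption 2($q$).** For some $\delta>0$, the moments $E|l_{1,j}|^{q+\delta}$, $E|l'_{1,j}|^{q+\delta}$ and $E|l''_{1,j}|$ are bounded on $\Psi$.

**Assumption 3.** Almost surely, as $N\to\infty$, the averages of $l_{t,j}$, $l'_{t,j}$ and $l''_{t,j}$ over $1\le t\le N$ converge uniformly on $\Psi$ to their expectations $L_j$, $L_j'$ and $L_j''$.

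In particular, these three limits are continuous. Only one of the next two assumptions is required. Both concern the sequences $u_t=l_{t,j}(\psi)$ and $u_t=l'_{t,j}(\psi)$, for each fixed $j$ and $\psi$.

**Assumption 4.** For every integer sequence $g$ with $\liminf g(N)/\sqrt N>0$,
$$\frac1{g(N)}\sum_{t=N-g(N)+1}^Nu_t\longrightarrow Eu_1\quad\text{a.s.}\tag{2.2}$$

**Assumption 4\*.** Each sequence $\{u_t\}$ is strongly mixing at a geometric rate.

Write $\Psi_j$ for the set of maximizers of $L_j$ on $\Psi$.

**Assumption 5.**

A) The true parameter $\psi_j^o=(\xi_j^o,\theta_j^o)$ lies in $\Psi_j$. Every other point of $\Psi_j$ gives the same conditional density and belongs to a model of larger dimension. Adjacent true parameters give different densities.

B) A model $\xi$ that meets $\Psi_j$ has coordinates $\theta=(\gamma,\pi)\in\Gamma\times\Pi$, with $\Gamma$ and $\Pi$ compact, in which its part of $\Psi_j$ is $\{0\}\times\Pi$.

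Part A gives $\Psi_j\cap\Psi_{j+1}=\emptyset$. In the notation of [7], $\gamma=(\beta,\zeta-\theta_j^o)$, and, as there, the derivatives in the preceding assumptions may be taken in these coordinates. If there is no unidentified parameter, $\Pi$ is a single point.

**Assumption 6.** For each $j$ and each model meeting $\Psi_j$, put $s_{t,i}(\pi)=\partial_\gamma l_{t,i}(0,\pi)$.

A) The point $0$ is interior to $\Gamma$, and the $\gamma$-block of $L_j''(0,\pi)$ is negative definite for every $\pi$.

B) For every $\pi$, $\{s_{t,j}(\pi)\}$ is a martingale difference sequence for $\mathcal F_t=\sigma(X_{s,j},s\le t)$.

C) If $\Pi$ is not a single point, the conditions on the score hold uniformly in $\pi$. That is, for $|i-j|\le1$, regard $s_{t,i}$ as a random continuous function with the supremum norm $\|\cdot\|$. Then $E\|s_{1,i}\|^{2+\delta}<\infty$, and $\{s_{t,i}\}$ either satisfies (2.2) in norm or is geometrically strongly mixing. Also, so that the mean value inequality applies in $\pi$, either $\Pi$ is convex or Assumption 3 holds on a neighborhood of $\Theta(\xi)$.

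**Remark 1.** Ergodicity and the distinctness of adjacent pieces are used throughout [7]. Our Assumption 5 includes the description of the maximizers used in (3.7) and Proposition 3 of [7].

Assumption 6 corresponds to steps in the proof of Lemma 2 of [7]. That proof sets the score at the estimator to zero and inverts the Hessian, which requires 6A. It applies a martingale limit theorem to the score, which requires 6B. Between (A.8) and (A.9) it asserts that a bound valid for each $\pi$ holds uniformly in $\pi$. Assumption 6C is stronger than the pointwise conditions printed in [7], and we use it only to prove this kind of uniformity.

For a correctly specified likelihood, 6B follows from the other assumptions. Jensen's inequality gives $E[l_{t,j}(\gamma,\pi)-l_{t,j}(0,\pi)\mid\mathcal F_{t-1}]\le0$. By Assumption 2 the difference quotients at $\gamma=0$ are bounded in $L^2$, so they converge in $L^1$. Using opposite directions gives $E[s_{t,j}(\pi)\mid\mathcal F_{t-1}]=0$. □

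**Example 1.** No part of Assumption 6 can be deleted. Take $m_o=0$ and two quasi-likelihood models. The larger has
$$l_t(\beta,\zeta,\pi)=\beta h(X_t,\pi)-\beta^\kappa-\zeta^2,\qquad(\beta,\zeta)\in[-1,1]^2,$$
where $\kappa\in\{2,4\}$ and $Eh(X_t,\pi)=0$. The smaller has $l_t(\zeta)=-\zeta^2$. These are log-densities with respect to $\frac12e^{-2\|h(x,\cdot)\|}P(dx)$, where $P$ is the law of $X_t$, once we add an unobserved atom to carry the remaining mass.

The true parameter is $\zeta=0$ in the smaller model, whose maximal log-likelihood is $0$. With $\beta=\pm n^{-1/\kappa}$, the larger model attains $G_n-1$, where
$$G_n=n^{-1/\kappa}\sup_\pi\Big|\sum_{t=1}^nh(X_t,\pi)\Big|.$$
In each case below, Assumptions 1, 2(4), 3, 5 and one of 4 and 4\* hold. Yet $G_n$ exceeds a positive power of $n$ with probability bounded away from zero, so MDL is inconsistent.

(a) Let $X_t$ be iid standard normal, $h=x$ and $\kappa=4$. Then $G_n$ has the law of $n^{1/4}|N(0,1)|$. Only 6A fails.

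(b) Let $X_t$ be fractional Gaussian noise with $\operatorname{Var}(\sum_{t=1}^nX_t)=n^{3/2}$, $h=x$ and $\kappa=2$. Assumption 4 follows from the Gaussian tail bound and the Borel–Cantelli lemma. The law of $G_n$ is as in (a). Only 6B fails.

(c) Let $X_t=(\sigma_t,T_t,U_t)$ be iid with independent components. Here $\sigma_t$ is a fair sign, $P(T_t>x)=x^{-8}$ for $x\ge1$, and $U_t$ is uniform on $\Pi=[0,1]^{25}$. Take $\kappa=2$ and $h=\sigma T^5\varphi(T(\pi-U))$, where $\varphi$ is smooth, vanishes outside the unit ball and has $\varphi(0)=1$.

The functions $l,l',l''$ are uniformly $O(T^7)$, and $ET^7<\infty$, so the uniform law of large numbers gives Assumption 3. Moreover $|l|+|l'|=O(1+T^6\mathbf 1\{|\pi-U|\le1/T\})$. Its fifth moment is $O(1+ET^5)$, which gives Assumption 2(4). With probability tending to one, the largest of $T_1,\dots,T_n$ exceeds $n^{1/9}$. Choose $\pi$ to be the corresponding $U_t$. For at least one of the two values of $\sigma_t$, we then have $G_n\ge n^{1/18}$. Only 6C fails. □

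## 3. Main results

Put $\rho_n=\sqrt{n\log n}$. The following proposition contains all the probability that we need. It concerns sums over intervals and involves no estimator.

**Proposition 1.** *Suppose that Assumptions 1, 2(2), 3, 5, 6 and either 4 or 4\* hold. There are constants $c,C>0$ such that, almost surely, the following hold uniformly over intervals $J\subset(0,n]$.*

*(i) Uniformly on $\Psi$,*
$$\ell_J=\sum_j|J\cap I_j|\,L_j+o(n),\qquad \ell_J''=\sum_j|J\cap I_j|\,L_j''+o(n).$$

*(ii) If $J\subset I_j$, then $\sup_{\Psi_j}|\partial_\gamma\ell_J|=o(\rho_n)$.*

*(iii) If $J\subset I_i$ with $i=j\pm1$, then*
$$\sup_{\Psi_j}|\partial_\gamma\ell_J|\le C|J|+o(\rho_n),\qquad \ell_J(\psi_j^o)-\ell_J(\psi_i^o)\le-c|J|+o(\rho_n).$$

The next result is Theorem 3 of [7], with Assumption 2(4) relaxed to 2(2).

**Theorem 1.** *Under the assumptions of Proposition 1,*
$$\hat m\xrightarrow{a.s.}m_o,\qquad\hat{\boldsymbol\lambda}\xrightarrow{a.s.}\boldsymbol\lambda^o,\qquad\hat{\boldsymbol\psi}\xrightarrow{a.s.}\boldsymbol\psi^o.$$

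*Proof.* Fix an outcome for which Proposition 1 holds. By compactness, every subsequence has a further subsequence along which $\hat m$ and the fitted models are constant, $\hat{\boldsymbol\lambda}$ converges, and each $\hat\psi_k$ converges to some $\psi_k^*$. It suffices to identify the limits along such a subsequence.

Let $J_k$ be the fitted intervals, and put
$$\hat\ell=\sum_k\ell_{J_k}(\hat\psi_k),\qquad\ell^o=\sum_j\ell_{I_j}(\psi_j^o).$$
The true configuration is a candidate for large $n$, so (2.1) gives
$$\hat\ell-\ell^o\ge-O(\log n).\tag{3.1}$$

*Step 1: matching fitted intervals to true ones.* By (i) and (3.1),
$$\sum_{k,j}|J_k\cap I_j|\,\big(L_j(\psi_j^o)-L_j(\hat\psi_k)\big)\le o(n).$$
Every term is non-negative. Hence $\psi_k^*\in\Psi_j$ whenever $\lim|J_k\cap I_j|/n>0$. For fixed $k$, the indices $j$ with a positive limit form a non-empty set of consecutive integers. Since $\Psi_j\cap\Psi_{j+1}=\emptyset$, there is exactly one, which we call $j(k)$.

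The map $k\mapsto j(k)$ is non-decreasing and onto, and the number of misplaced observations satisfies
$$r:=\sum_k|J_k\setminus I_{j(k)}|=o(n).$$
For large $n$, each $J_k\setminus I_{j(k)}$ consists of at most two intervals, at the ends of $I_{j(k)\pm1}$.

*Step 2: the gain from fitting.* Keep the fitted intervals but use the true parameters:
$$\bar\ell=\sum_k\ell_{J_k}(\psi^o_{j(k)}).$$
This differs from $\ell^o$ only on the misplaced observations, so (iii) gives
$$\bar\ell-\ell^o\le-cr+o(\rho_n).\tag{3.2}$$

Fix $k$, let $j=j(k)$, and write $\hat\theta_k=(\hat\gamma,\hat\pi)$ as in Assumption 5B. Then $\hat\gamma\to0$ and $\ell_{J_k}(0,\hat\pi)=\ell_{J_k}(\psi_j^o)$. By (ii) and (iii),
$$H:=|\partial_\gamma\ell_{J_k}(0,\hat\pi)|\le Cr+o(\rho_n).$$
On the line segment from $(0,\hat\pi)$ to $(\hat\gamma,\hat\pi)$, (i) and continuity give $\ell_{J_k}''=|J_k|L_j''(\psi_k^*)+o(n)$. By Assumption 6A, the eigenvalues of its $\gamma$-block are eventually below $-2bn$ for some $b>0$. Taylor's formula therefore yields
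$$\ell_{J_k}(\hat\psi_k)-\ell_{J_k}(\psi_j^o)\le H|\hat\gamma|-bn|\hat\gamma|^2\le\frac{H^2}{4bn}.$$
Summing over $k$,
$$\hat\ell-\bar\ell\le O(r^2/n)+o(\log n).\tag{3.3}$$

Together, (3.1)–(3.3) give $cr\le O(r^2/n)+o(\rho_n)$. Since $r=o(n)$, the quadratic term is eventually at most $cr/2$, and so $r=o(\rho_n)$. Substituting this into (3.3),
$$\hat\ell-\bar\ell\le o(\log n).\tag{3.4}$$

*Step 3: comparing penalties.* For each $j$, merge the intervals $J_k$ with $j(k)=j$ and give their union the parameter $\psi_j^o$. This produces a candidate with log-likelihood $\bar\ell$. By minimality, (2.1) and (3.4),
$$\sum_kw(\psi_k^*)\le\sum_jw(\psi_j^o).$$
But $k\mapsto j(k)$ is onto and $w$ is positive. Also, Assumption 5A gives $w(\psi_k^*)\ge w(\psi^o_{j(k)})$, with equality only if $\psi_k^*=\psi^o_{j(k)}$. Hence $j(k)=k$, $\hat m=m_o$ and $\psi_k^*=\psi_k^o$. Finally, $r=o(n)$ gives $\hat{\boldsymbol\lambda}\to\boldsymbol\lambda^o$. □

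The same argument gives the weak consistency result, Theorem 5 of [7].

**Theorem 2.** *In Theorem 1, omit Assumptions 4 and 4\* and their counterparts in 6C, and require the bounds of Assumption 1 only in probability. Then the conclusion holds in probability.*

*Proof.* The omitted conditions enter only part (iii) of Proposition 1, through Lemma 1 of the Appendix. We used (iii) only for intervals at an end of $I_i$. Let $\{u_t\}$ be a real, integrable, stationary ergodic sequence with mean $\mu$, and let $\eta>0$. By the ergodic theorem,
$$\sup_{q\ge0}\Big(\Big|\sum_{t=1}^q(u_t-\mu)\Big|-\eta q\Big)\quad\text{and}\quad\sup_{q\ge0}\Big(\Big|\sum_{t=N-q+1}^N(u_t-\mu)\Big|-\eta q\Big)$$
are finite almost surely, and the law of the second does not depend on $N$. For end intervals this replaces Lemma 1, with remainder $O_p(1)$.

Thus all the bounds used in Theorem 1 hold with $o_p$ in place of $o$. Every subsequence has a further subsequence along which they hold almost surely, and the proof of Theorem 1 applies along it. □

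## 4. Applications

### 4.1. Independent observations

Suppose that each piece is iid and that the fitted densities ignore the past. Then $R_J=0$, and all the mixing conditions hold. Assumption 6B follows as in Remark 1, even under misspecification, because the conditional expectation there equals $L_j(\gamma,\pi)-L_j(0,\pi)\le0$. For twice continuously differentiable models without unidentified parameters, Assumptions 2(2), 3, 5 and 6A therefore give strong consistency.

### 4.2. AR and ARMA processes

For autoregressions, the moment of order $8+\delta$ in [7, Proposition 4(ii)] can be lowered to $4+\delta$.

**Proposition 2.** *Let piece $j$ be a causal autoregression of exact order $p_j\le P$. Suppose that its centered iid noise $e_{t,j}$ has a Lebesgue density and $4+\delta$ moments, and that adjacent pieces have different parameters. Let $\mathcal M$ consist of the Gaussian AR($p$) models, $p\le P$, with intercept, coefficients and variance $\sigma^2>0$ in compact sets. Suppose that for $p\ge p_j$ the true parameter, padded with zeros, is an interior point. Then the conclusion of Theorem 1 holds.*

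*Proof.* The functions $l_{t,j},l'_{t,j},l''_{t,j}$ are polynomials of degree at most two in $X_{t,j},\dots,X_{t-P,j}$, with coefficients continuous in $\theta$. This gives Assumption 2(2) and, by the ergodic theorem, Assumption 3.

At most $P$ terms contribute to $R_J$. They and their derivatives are $O(1+\max_{i,|t|\le n}X_{t,i}^2)$. This is $o(\sqrt n)$ almost surely because fourth moments are finite, so Assumption 1 holds. A causal ARMA process with absolutely continuous iid noise of finite variance is geometrically strongly mixing [12], which gives Assumption 4\*.

Up to a constant, $-2L_j=\log\sigma^2+(\sigma_j^2+Q)/\sigma^2$, where $Q$ is the mean squared difference between the fitted and the true linear predictors. It is a positive definite quadratic form in the difference of their coefficients. Assumptions 5 and 6A follow, with no $\pi$. Finally, the components of the score at the true parameter are multiples of $e_{t,j}$, $e_{t,j}X_{t-k,j}$ and $e_{t,j}^2-\sigma_j^2$, which gives 6B. □

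Unidentified parameters do occur in ARMA models. There, the moment and averaging requirements of 6C follow from the $8+\delta$ moments assumed in [7]. Indeed, in smooth coordinates and with roots bounded away from the closed unit disc, the centered Gaussian score has the form
$$\sum_{u\ge0}c_u(\pi)e_{t-u}+\sum_{u,v\ge0}c_{uv}(\pi)\big(e_{t-u}e_{t-v}-Ee_{t-u}e_{t-v}\big),$$
with $\sum\|c_u\|+\sum\|c_{uv}\|<\infty$. Each random factor is a martingale difference sequence in $t$. For $p=4+\delta/2$, the inequalities of Burkholder and Minkowski give $E\|\sum_{t=1}^g(s_t-Es_t)\|^p=O(g^{p/2})$. Markov's inequality and the Borel–Cantelli lemma then give (2.2) in norm. We do not re-examine the remaining assumptions for ARMA or GARCH models.

## Appendix A: Proofs of propositions and lemmas

Besides the ergodic theorem, we use the bounded law of the iterated logarithm (LIL). A real, centered, stationary sequence satisfies $\sum_{t=1}^nu_t=O(\sqrt{n\log\log n})$ almost surely in each of the following cases:

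- it is an ergodic martingale difference sequence with finite variance (Stout [16]);
- it is geometrically strongly mixing and $E|u_1|^{2+\delta}<\infty$ for some $\delta>0$ (Rio [15]).

Uniformity over intervals comes from an elementary fact. If $b_n\uparrow\infty$, then in any normed space
$$S_n=o(b_n)\quad\Longrightarrow\quad\max_{0\le a\le b\le n}|S_b-S_a|=o(b_n).\tag{A.1}$$

**Lemma 1.** *Let $\{u_t\}$ be stationary with mean $\mu$. Suppose that it takes values in a normed space and satisfies (2.2), or that it is real and geometrically strongly mixing with $2+\delta$ moments. Then almost surely, for every $\eta>0$ and uniformly in $0\le a\le b\le n$,*
$$\Big|\sum_{a<t\le b}(u_t-\mu)\Big|\le\eta(b-a)+o(\rho_n).$$

*Proof.* The mixing case follows from the LIL and (A.1).

In the other case, let $S_N=\sum_{t=1}^N(u_t-\mu)$. Apply (2.2) to the single sequence $g(N)=N-(\lfloor\sqrt N\rfloor-1)^2$, which lies between $\sqrt N/2$ and $4\sqrt N$. Almost surely,
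$$\Delta_k:=\max_{k^2\le N<(k+1)^2}|S_N-S_{(k-1)^2}|=o(k).$$
Rounding $a$ and $b$ down to squares $p^2$ and $q^2$ therefore changes both $S_b-S_a$ and $b-a$ by $O(\sqrt n)$. Also $\Delta_k\le\eta(2k-1)+A$ for all $k$ and some finite random $A$. Hence
$$|S_{q^2}-S_{p^2}|\le\sum_{p<k\le q}\Delta_k\le\eta(q^2-p^2)+A\sqrt n.\qquad\square$$

When $\Pi$ is a single point, the next lemma is immediate from the LIL. Otherwise it supplies the uniformity asserted in [7]. The exponential supermartingale in its proof is of the kind used by Bercu and Touati [3] and Delyon [8]. Combining such bounds with a covering argument is standard; see [17], and [11] for a recent use in order selection.

**Lemma 2.** *Let $\Pi\subset\mathbb R^d$ be compact. Let $s_t(\pi)=s(\pi;X_t,X_{t-1},\dots)$ be real and continuous in $\pi$, where $\{X_t\}$ is stationary and ergodic with natural filtration $\mathcal F_t$. Suppose that $E\|s_1\|^2<\infty$ and that $M_n(\pi)=\sum_{t=1}^ns_t(\pi)$ has martingale difference increments for each $\pi$. Suppose also that*
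$$\sup_{|\pi-\pi'|\le1/n}|M_n(\pi)-M_n(\pi')|=O(1)\quad\text{a.s.}\tag{A.2}$$
*Then $\|M_n\|=o(\rho_n)$ almost surely.*

*Proof.* Fix $\eta>0$. By dominated convergence, each $\pi_0\in\Pi$ has a neighborhood $U$ in $\Pi$ for which $F_t=\sup_{\pi\in U}|s_t(\pi)-s_t(\pi_0)|$ satisfies $EF_1^2<\eta^2$. By the ergodic theorem, almost surely for large $n$,
$$V_n:=\sum_{t=1}^n\big(F_t^2+E[F_t^2\mid\mathcal F_{t-1}]\big)\le2\eta^2n.$$

We have $e^{x-x^2}\le1+x+x^2$ for all real $x$. For $x\ge-1/2$ this follows from $x-x^2\le\log(1+x)$. For $x<-1/2$ the left side is below $3/4$, which is the minimum of the right side. Successive conditioning now gives, for $\pi\in U$ and $v>0$,
$$E\exp\big\{\pm v\,(M_n(\pi)-M_n(\pi_0))-v^2V_n\big\}\le1.$$
Take $v=\rho_n/(\eta n)$. By Markov's inequality, outside an event of probability at most $2n^{-d-2}$,
$$|M_n(\pi)-M_n(\pi_0)|\le vV_n+(d+2)\eta\rho_n.$$

Apply this on a $1/n$-net of $U$ with $O(n^d)$ points. The Borel–Cantelli lemma, (A.2) and the LIL at $\pi_0$ give
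$$\limsup_n\ \sup_U|M_n|/\rho_n\le(d+4)\eta\quad\text{a.s.}$$
Finitely many such sets $U$ cover $\Pi$. Letting $\eta\downarrow0$ along a sequence finishes the proof. □

*Proof of Proposition 1.* First, the bounds in Assumption 1 hold for all intervals $J\subset I_j$. If $I_j$ is cut in two, one part has length at least $n_j/2>\epsilon n_j$. The bounds hold for that part and for $I_j$, hence for the other part. They therefore hold for every initial interval of $I_j$ and, by subtraction, for every interval. So within each $I_j$ we may replace $\ell_J$ by the corresponding sum of the stationary terms $l_{t,j}$.

(i) Apply (A.1) to the centered partial sums in Assumption 3, with the supremum norm on $\Psi$, and add over $j$.

(ii) Apply Lemma 2 to each coordinate of $s_{t,j}$, in each model that meets $\Psi_j$, and then use (A.1). Condition (A.2) follows from the mean value inequality, since $\sum_{t=1}^nl''_{t,j}=O(n)$ uniformly by Assumption 3.

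(iii) For the first bound, apply Lemma 1 with $\eta=1$ to $s_{t,i}$, or to $\|s_{t,i}\|$ in the mixing case. For the second, note that $\psi_j^o\notin\Psi_i$, so $K=L_i(\psi_i^o)-L_i(\psi_j^o)>0$. Applying Lemma 1 with $\eta=K/4$ to $l_{t,i}(\psi_j^o)$ and to $l_{t,i}(\psi_i^o)$ gives the bound with $c=K/2$. There are finitely many pieces and models, so common constants $c$ and $C$ can be chosen. □
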